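# Audited Extra-Newton: Noise-Adaptive Second-Order Acceleration at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a method that minimizes a convex function with $L$-Lipschitz Hessian over a compact convex set of diameter $D$, using gradients and Hessians with noise levels $\sigma_g$ and $\sigma_H$. After any number $T$ of oracle calls, its expected error is
$$O\!\left(\frac{\sigma_gD}{\sqrt T}+\frac{\sigma_HD^2}{T^2}+\frac{LD^3}{T^{7/2}}\right).$$
The method is given none of $\sigma_g,\sigma_H,L,D,T$. It has no tuning parameter and performs no line search. The best previous noise-adaptive guarantee, that of Extra-Newton, has $T^{-3/2}$ and $T^{-3}$ in the last two terms. With noisy gradients, the rate above was known only for a method tuned with $\sigma_g,\sigma_H,L$ and $D$. Our method also adapts to an unknown tail index of the gradient noise and an unknown Hölder exponent of the Hessian, and it extends to noisy derivatives of every order.

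## 1 Introduction

An optimization method is *noise-adaptive*, or *universal*, if it need not be told how accurate its oracle is. For smooth convex problems on compact sets, first-order methods can be universal at no cost in rate. The optimal bound $O(\sigma_g/\sqrt T+1/T^2)$ of Lan [15] is attained by UniXGrad [13] without knowledge of the noise level or the smoothness constant.

Exact second-order information allows faster rates. Accelerated cubic regularization converges as $T^{-3}$ [21], and the scheme of Monteiro and Svaiter [18] reaches $T^{-7/2}$ up to the logarithmic cost of a bisection. Carmon et al. [7] and Kovalev and Gasnikov [14] removed the logarithm, matching the lower bound in [5].

Antonakopoulos, Kavis and Cevher [4] introduced universality into this setting. Their Extra-Newton method has expected error
$$O\!\left(\frac{\sigma_gD}{\sqrt T}+\frac{\sigma_HD^2}{T^{3/2}}+\frac{\max\{LD^3,\sqrt{\beta_0}D\}}{T^3}\right)\tag{1}$$
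when its step-size scale equals $D$. Here $\beta_0$ is an initialization parameter. Other scales cost a factor polynomial in the mismatch with $D$. They asked whether the last exponent can be raised to $7/2$ without line search or bisection.

Later work improved the exponents in (1) but gave up either adaptivity or gradient noise. Agafonov et al. [1] obtained the Hessian term $T^{-2}$ with known constants, and proved a lower bound with the three exponents $1/2$, $2$ and $7/2$. With exact gradients, Chen et al. [9] attained the last two exponents using known constants, and Agafonov et al. [2] did so by backtracking. Most recently, Agafonov et al. [3] attained all three on compact sets. Their regularization is a function of $\sigma_g,\sigma_H,L$ and $D$, and they leave parameter-free variants to future work. One question therefore remains:

> *Can a second-order method attain all three exponents while knowing nothing about the noise or the smoothness?*

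**Our contributions.** The answer is yes.

1. We prove the rate $O(\sigma_gD/\sqrt T+\sigma_HD^2/T^2+LD^3/T^{7/2})$ for a method whose only input, besides the oracle and the feasible set, is a starting point (Theorem 3.1). The bound has no logarithmic factor and no initialization term. This answers the question of [4] and the adaptivity question of [3].
2. The method computes a bound on its own error, of the same expected order. The bound is rigorous for exact gradients and is otherwise valid up to the statistical error.
3. The same algorithm adapts to gradient noise with only a $p$-th moment, for unknown $p\in(1,2]$, and to an unknown Hölder exponent. With noisy derivatives up to order $q$, the smoothness term decays as $T^{-(3q+1)/2}$ (Theorem 3.2). The stochastic tensor method of [1] has $T^{-(q+1)}$ in this term.

**Table 1.** Accelerated second-order methods. Those that accept noisy gradients all have the gradient term $\sigma_g/\sqrt T$.

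| Method | Hessian term | Smoothness term | Noisy gradients | Needs problem constants | Line search |
|---|---|---|---|---|---|
| Optimal MS [7] | exact Hessians | $T^{-7/2}$ | no | no | yes |
| Extra-Newton [4] | $T^{-3/2}$ | $T^{-3}$ | yes | no | no |
| Stochastic cubic Newton [1] | $T^{-2}$ | $T^{-3}$ | yes | yes | no |
| AINE [9] | $T^{-2}$ | $T^{-7/2}$ | no | yes | no |
| Adaptive damped A-NPE [2] | $T^{-2}$ | $T^{-7/2}$ | no | no | yes |
| Contracting cubic Newton [3] | $T^{-2}$ | $T^{-7/2}$ | yes | yes | no |
| **This paper** | $T^{-2}$ | $T^{-7/2}$ | **yes** | **no** | **no** |

Several ingredients are borrowed. The averaged extragradient template comes from [13, 4], and momentum damping from [7]. Our inner loop is a trust-region counterpart of Algorithm 2 in [3]; acceleration with ball-constrained steps appears in [8, 12]. Reducing a computable gap in phases is the principle of level methods [17]. Accuracy certificates are studied in [19], and their statistical validation in [16]. Replacing an unknown distance by the largest distance seen so far follows [11].

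The new element is the way these are coupled. In each epoch we *audit* the current certificate by resampling gradients at its old query points. The audited gap sets the step size, and the gap divided by the observed distance satisfies a linear contraction inequality on every sample path. No smoothness or noise constant is ever estimated.

## 2 Problem setup

We consider
$$f^*=\min_{x\in\mathcal X}f(x),\tag{Opt}$$
where $\mathcal X\subset\mathbb R^n$ is nonempty, compact and convex, with diameter $D$. Vectors carry the Euclidean norm, and matrices and tensors carry the operator norm. We write $\Pi$ for the projection onto $\mathcal X$.

**Assumption 2.1.** The function $f$ is $C^2$ in a neighborhood of $\mathcal X$. For all $x,y\in\mathcal X$,
$$\nabla^2f(x)\succeq0,\qquad\|\nabla^2f(x)-\nabla^2f(y)\|\le L\|x-y\|.$$

**Oracle feedback structure.** A call at $x\in\mathcal X$ returns a vector $g$ and a symmetric matrix $H$. Function values are not available.

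**Assumption 2.2.** Conditionally on everything that precedes the call,
$$\mathbb E g=\nabla f(x),\qquad\mathbb E\|g-\nabla f(x)\|^2\le\sigma_g^2,\qquad\mathbb E\|H-\nabla^2f(x)\|^2\le\sigma_H^2.$$

The matrix $H$ may be biased, indefinite and dependent on $g$. The oracles of [3] and [4] are thus both covered.

Let $H^+$ be $H$ with its negative eigenvalues replaced by zero. The call defines a convex *model* and its gradient:
$$P(y)=\langle g,y-x\rangle+\tfrac12\langle H^+(y-x),y-x\rangle,\qquad F=\nabla P.\tag{2}$$

For our extensions we use the following more general assumption.

**Assumption 2.3.** Let $q\ge2$ be an integer, $p\in(1,2]$ and $\nu\in[0,1]$. The function $f$ is $C^q$ in a neighborhood of $\mathcal X$. On $\mathcal X$ it satisfies $\nabla^2f\succeq0$ and $\|\nabla^qf(x)-\nabla^qf(y)\|\le L\|x-y\|^\nu$. A call at $x$ returns $g$ and symmetric tensors $S_2=H,S_3,\dots,S_q$ such that, conditionally on the past,
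$$\mathbb Eg=\nabla f(x),\qquad\mathbb E\|g-\nabla f(x)\|^p\le\sigma_g^p,\qquad\mathbb E\|S_i-\nabla^if(x)\|^2\le\sigma_i^2.$$

In this case we add $\sum_{i=3}^q\frac1{i!}S_i[y-x]^i$ to $P$. Assumptions 2.1 and 2.2 are the case $q=p=2$, $\nu=1$, $\sigma_2=\sigma_H$. Throughout, we set
$$\kappa=4^q,$$
so $\kappa=16$ for the second-order method.

## 3 Method

The method maintains a point together with a proof of its quality. Consider a finite list $\mathcal B=\{(\pi_i,y_i,w_i)\}$ with $y_i,w_i\in\mathcal X$, $\pi_i>0$ and $\sum_i\pi_i=1$. Define
$$\bar x(\mathcal B)=\sum_i\pi_iw_i,\qquad\ell_{\mathcal B}(u)=\sum_i\pi_i\langle\nabla f(y_i),w_i-u\rangle.$$
The affine function $\ell_{\mathcal B}$ is a normalized form of the weighted regret in [4]. We call $\mathcal B$ a *certificate* if
$$f(\bar x(\mathcal B))-f(u)\le\ell_{\mathcal B}(u)\qquad\text{for all }u\in\mathcal X.\tag{3}$$
By convexity, $\{(1,w,w)\}$ is a certificate for every $w\in\mathcal X$.

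We first show how to improve a certificate given guesses for its gap and for the relevant distance. We then explain how the guesses are produced.

### 3.1 Inner loop

The input $\hat\ell$ below is an estimate of $\ell_{\mathcal B}$, and $x_0\in\mathcal X$ is the fixed starting point of the whole method.

---

**Algorithm 1: Inner loop**

**Input:** a certificate $\mathcal B$, an affine function $\hat\ell$ with $R=\max_{\mathcal X}\hat\ell>0$, a distance $\Delta>0$, and an integer $N\ge2\kappa$.

Set $A_0=1$, $\bar x_0=\bar x(\mathcal B)$, $z_1=x_0$, and
$$\tau=\frac{2\kappa}N,\qquad\gamma=\frac{\Delta^2}R,\qquad r=\frac{2\Delta}{\sqrt N}.$$

For $t=1,\dots,N$:

1. Call the oracle at $\tilde x_t=(1-\tau)\bar x_{t-1}+\tau z_t$. Let $P_t$ be the resulting model and $F_t=\nabla P_t$.
2. Compute
$$w_t\in\operatorname*{argmin}_{w\in\mathcal X,\ \|w-z_t\|\le r}\ \gamma P_t\big((1-\tau)\bar x_{t-1}+\tau w\big)+\tfrac12\|w-z_t\|^2,$$
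together with a Lagrange multiplier $\lambda_t\ge0$ for the constraint $\frac12\|w-z_t\|^2\le\frac12r^2$.
3. Set $a_t=\tau/(1+\lambda_t)$, $A_t=A_{t-1}+a_t$ and $\bar x_t=(A_{t-1}\bar x_{t-1}+a_tw_t)/A_t$.
4. Call the oracle at $y_t=(1-\tau)\bar x_{t-1}+\tau w_t$ to get a gradient $g_t$. Set $z_{t+1}=\Pi(z_t-\gamma a_tg_t)$.

**Return** the list $\tilde{\mathcal B}$ obtained by appending the triples $(a_t,y_t,w_t)$ to $\mathcal B$ and dividing all weights by $A_N$, and the function
$$\tilde\ell(u)=\frac1{A_N}\Big(\hat\ell(u)+\sum_{t=1}^Na_t\langle g_t,w_t-u\rangle\Big).$$

---

**Trust-region updates.** The model is only evaluated within distance $\tau r=4\kappa\Delta N^{-3/2}$ of its center. This radius involves neither the smoothness nor the noise. At distance $DN^{-3/2}$, the model gradient has error of order $\sigma_g+\sigma_HDN^{-3/2}+LD^2N^{-3}$. Multiplying by $D/\sqrt N$ gives the target rate, which explains why one radius serves all three terms.

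**Damping.** A positive multiplier reduces the weight $a_t$. Such a step has $\|w_t-z_t\|=r$, so it also contributes a fixed negative term to the regret. The value of $r$ is chosen so that these two effects offset each other.

### 3.2 Parameter-free algorithm

Damping may leave almost all the weight of a certificate on a few early points. If we kept the gradients first sampled there, their errors would not average out. The estimated gap could then stay far below the true one, and the step size $\gamma$ would stay wrong. We prevent this by resampling.

**Audits.** To *audit $\mathcal B$ with budget $N$*, draw $\lceil N\pi_i\rceil$ fresh gradients at each $y_i$, let $\hat g_i$ be their mean, and return
$$\hat\ell(u)=\sum_i\pi_i\langle\hat g_i,w_i-u\rangle.$$
This takes at most $N+|\mathcal B|$ calls. Each sample enters $\hat\ell$ with weight at most $1/N$, however uneven the $\pi_i$ are.

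---

**Algorithm 2: Audited Extra-Newton**

**Input:** $x_0\in\mathcal X$.

Call the oracle at $x_0$, and let $w_0$ minimize the resulting model $P_0$ over $\mathcal X$. Set $\mathcal B_0=\{(1,w_0,w_0)\}$.

For $k=0,1,\dots$, with $N_k=2^{k+1}\kappa$:

1. Audit $\mathcal B_k$ with budget $N_k$ to get $\hat\ell_k$. Choose $u_k\in\operatorname{argmax}_{\mathcal X}\hat\ell_k$ and set $R_k=\hat\ell_k(u_k)$.
2. Let $d_k$ be the largest distance from $x_0$ to any of the points $w_0,w_t,u_j,v_j$ computed so far, in any epoch.
3. If $R_k\le0$, set $\mathcal B_{k+1}=\mathcal B_k$ and go to the next epoch.
4. Run Algorithm 1 on $\mathcal B_k,\hat\ell_k$ with $\Delta=\kappa d_k$ and $N=N_k$ to get $\tilde{\mathcal B}_k,\tilde\ell_k$. Choose $v_k\in\operatorname{argmax}_{\mathcal X}\tilde\ell_k$ and set $\tilde R_k=\tilde\ell_k(v_k)$.
5. Set $\mathcal B_{k+1}=\tilde{\mathcal B}_k$ if $\tilde R_k<R_k$, and $\mathcal B_{k+1}=\mathcal B_k$ otherwise.

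**Output at time $T$:** $\hat x_T=\bar x(\mathcal B_{k(T)})$, where $k(T)$ is the largest $k$ with $6N_k\le T$, or $0$ if there is none.

---

If $d_k=0$, then $u_k$ and all the $w_i$ equal $x_0$, so $R_k=0$. Step 4 is therefore run only with $\Delta>0$. All ties are broken by fixed measurable rules.

**Theorem 3.1.** *Let Assumptions 2.1 and 2.2 hold. For every $T\ge1$, Algorithm 2 computes $\hat x_T$ within $T$ oracle calls, and*
$$\mathbb E f(\hat x_T)-f^*\le C\left(\frac{\sigma_gD}{\sqrt T}+\frac{\sigma_HD^2}{T^2}+\frac{LD^3}{T^{7/2}}\right),$$
*where $C$ is an absolute constant. The same bound holds for $\mathbb E\max\{R_{k(T)},0\}$.*

**Remark 3.1 (Optimality).** The three terms agree with the lower bound of [1], with $D$ in the role of the initial distance. The middle term is forced by biased oracles: for a quadratic with $\|\nabla^2f\|\le\sigma_H$, the answer $H\equiv0$ is admissible, and first-order lower bounds apply. We do not claim that this term is optimal in the smaller class of unbiased Hessian oracles.

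**Remark 3.2 (Cost).** Each inner iteration makes two oracle calls, one projection, and one primal-dual solve of a convex quadratic problem over the intersection of $\mathcal X$ with a ball. The ball constraint is absent in [4]. Its multiplier is internal to the subproblem, like the scalar unknown in a cubic-regularized step, and finding it takes no oracle calls. Each epoch also solves at most two linear problems over $\mathcal X$. The audits require storing $O(T)$ vectors.

Theorem 3.1 is a special case of the next result, in which the algorithm knows only the order $q$ of its oracle.

**Theorem 3.2.** *Let Assumption 2.3 hold. For every $T\ge1$, Algorithm 2 computes $\hat x_T$ within $T$ oracle calls, and*
$$\mathbb Ef(\hat x_T)-f^*\le C_q\left(\frac{\sigma_gD}{T^{1-1/p}}+\sum_{i=2}^q\frac{\sigma_iD^i}{T^{(3i-2)/2}}+\frac{LD^{q+\nu}}{T^{(3(q+\nu)-2)/2}}\right),$$
*where $C_q$ depends only on $q$. The same bound holds for $\mathbb E\max\{R_{k(T)},0\}$.*

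**Remark 3.3.** For $q\ge3$ the model may be nonconvex, and Theorem 3.2 is a statement about oracle complexity. Its proof needs only first-order stationary points of the model subproblems.

The proof has three steps. The first is a damped version of the anytime online-to-batch conversion of [10, 13, 4].

**Proposition 3.1 (Conversion).** *Whatever the oracle returns, the list $\tilde{\mathcal B}$ produced by Algorithm 1 is a certificate. Hence every $\mathcal B_k$ is a certificate.*

The second step bounds the observed regret of the inner loop. Define
$$V=\tau\Big(\sum_{t=1}^N\|g_t-F_t(y_t)\|^2\Big)^{1/2},\qquad M=\#\{t:\lambda_t>0\}.$$

**Proposition 3.2 (Template inequality).** *Whatever the oracle returns, Algorithm 1 satisfies, for all $u\in\mathcal X$,*
$$\sum_{t=1}^Na_t\langle g_t,w_t-u\rangle\le\frac{\|u-x_0\|^2-Mr^2}{2\gamma}+\frac\gamma2V^2.\tag{4}$$
*In particular, if $\|u-x_0\|\le\Delta$ and $\Delta V\le R$, then $\tilde\ell(u)\le R/\kappa$.*

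An inner loop therefore has three possible outcomes. The estimated gap falls by the factor $\kappa$, or the observed distance grows by that factor, or the gap was already at the level of the model errors. A single potential accounts for all three:
$$G_k=\begin{cases}R_k/d_k&\text{if }R_k>0,\\0&\text{otherwise.}\end{cases}$$
Let $V_k$ be the value of $V$ in epoch $k$, with $V_k=0$ if the inner loop is skipped.

**Proposition 3.3 (Pathwise contraction).** *Under Assumption 2.3 there are random variables $Z_k,Z_k'\ge0$ with*
$$\mathbb EZ_k\le24\sigma_gN_k^{1/p-1},\qquad\mathbb EZ_k'\le24\kappa\sigma_gN_k^{1/p-1},$$
*such that, on every sample path and for every $k\ge0$,*
$$f(\bar x(\mathcal B_k))-f^*\le R_k+DZ_k,\tag{5}$$
$$G_{k+1}\le G_k/\kappa+\kappa V_k+Z_k+Z_k'+Z_{k+1}.\tag{6}$$

By (5), the computed number $R_k$ bounds the true error up to a statistical term. With exact gradients that term vanishes, so $R_k$ gives a rigorous stopping test even when the Hessians are noisy.

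Inequality (6) is linear with deterministic coefficients. We can therefore take expectations although the weights, step sizes and acceptance decisions all depend on the noise. For $q=2$, doubling $N_k$ lowers the target error by a factor of at most $2^{7/2}$, while (6) contracts by $16$. This margin is why no logarithm appears.

## 4 Conclusion

On compact convex sets, the rate $O(\sigma_gD/\sqrt T+\sigma_HD^2/T^2+LD^3/T^{7/2})$ can be attained without knowing any of the quantities in it. Our contribution is theoretical: the absolute constant in the proof is large, and we report no experiments. It remains open whether a single-loop method that stores a bounded number of vectors can achieve the same guarantee.

# Appendix

## A Preface and Notation

Appendices B and C prove the two deterministic propositions. Appendix D contains the technical lemmas. Appendix E proves the contraction, and Appendix F proves the theorems.

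We work under Assumption 2.3. For $\rho\ge0$ and real $N>0$, put
$$\omega(\rho)=\sum_{i=2}^q\sigma_i\rho^{i-1}+L\rho^{q-1+\nu},\qquad\varepsilon(N)=\sigma_gN^{1/p-1}+N^{-1/2}\omega(DN^{-3/2}).$$
The bound in Theorem 3.2 is exactly $C_qD\varepsilon(T)$. The function $\varepsilon$ is nonincreasing. With $\beta=(3q+1)/2$, every $c\ge1$ satisfies
$$\omega(c\rho)\le c^q\omega(\rho),\qquad\varepsilon(N)\le c^\beta\varepsilon(cN).\tag{7}$$

## B Damped Online-to-batch Conversion (Proposition 3.1)

*Proof.* Fix $u\in\mathcal X$. Convexity gives
$$f(y_t)\le f(\bar x_{t-1})+\langle\nabla f(y_t),y_t-\bar x_{t-1}\rangle,\qquad f(y_t)\le f(u)+\langle\nabla f(y_t),y_t-u\rangle.$$
Since $0<\tau\le1$, we may combine these with weights $1-\tau$ and $\tau$:
$$f(y_t)-f(u)\le(1-\tau)\big(f(\bar x_{t-1})-f(u)\big)+\tau\langle\nabla f(y_t),w_t-u\rangle.$$

Let $\theta=a_t/(\tau A_t)$. Then $\theta\in(0,1]$, because $a_t\le\tau$ and $A_t\ge1$. Also $\bar x_t=(1-\theta)\bar x_{t-1}+\theta y_t$. Applying convexity again and multiplying by $A_t$ yields
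$$A_t\big(f(\bar x_t)-f(u)\big)\le A_{t-1}\big(f(\bar x_{t-1})-f(u)\big)+a_t\langle\nabla f(y_t),w_t-u\rangle.$$

Sum over $t$, and use $A_0=1$ and (3):
$$A_N\big(f(\bar x_N)-f(u)\big)\le\ell_{\mathcal B}(u)+\sum_{t=1}^Na_t\langle\nabla f(y_t),w_t-u\rangle=A_N\ell_{\tilde{\mathcal B}}(u).$$
Finally, $A_N\bar x_N=\bar x(\mathcal B)+\sum_ta_tw_t$, so $\bar x_N=\bar x(\tilde{\mathcal B})$. ∎

## C Template Regret Bound (Proposition 3.2)

*Proof.* Let $\phi$ be the objective in Step 2 of Algorithm 1. Then $\nabla\phi(w_t)=\gamma\tau F_t(y_t)+w_t-z_t$. By stationarity, $w_t$ minimizes the linear function $\langle\nabla\phi(w_t),\cdot\rangle$ over the convex feasible set. The point $z_t\in\mathcal X$ satisfies the ball constraint strictly. By Slater's condition there is thus a multiplier $\lambda_t\ge0$ with
$$\langle\gamma\tau F_t(y_t)+(1+\lambda_t)(w_t-z_t),\,w-w_t\rangle\ge0\quad\text{for all }w\in\mathcal X,\tag{8}$$
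and $\|w_t-z_t\|=r$ whenever $\lambda_t>0$. This does not require $P_t$ to be convex.

We now follow the standard analysis of the extragradient method [20]. Divide (8) by $1+\lambda_t$ and take $w=z_{t+1}$:
$$2\gamma a_t\langle F_t(y_t),w_t-z_{t+1}\rangle\le\|z_{t+1}-z_t\|^2-\|w_t-z_t\|^2-\|z_{t+1}-w_t\|^2.$$
The projection that defines $z_{t+1}$ gives
$$2\gamma a_t\langle g_t,z_{t+1}-u\rangle\le\|z_t-u\|^2-\|z_{t+1}-u\|^2-\|z_{t+1}-z_t\|^2.$$
Young's inequality and $a_t\le\tau$ give
$$2\gamma a_t\langle g_t-F_t(y_t),w_t-z_{t+1}\rangle\le\gamma^2\tau^2\|g_t-F_t(y_t)\|^2+\|w_t-z_{t+1}\|^2.$$
Adding the three inequalities,
$$2\gamma a_t\langle g_t,w_t-u\rangle\le\|z_t-u\|^2-\|z_{t+1}-u\|^2-\|w_t-z_t\|^2+\gamma^2\tau^2\|g_t-F_t(y_t)\|^2.$$
Sum over $t$. Since $z_1=x_0$ and $\sum_t\|w_t-z_t\|^2\ge Mr^2$, we obtain (4).

Suppose next that $\|u-x_0\|\le\Delta$ and $\Delta V\le R$. Substitute $\gamma=\Delta^2/R$ and $r^2=4\Delta^2/N$ in (4), and add $\hat\ell(u)\le R$:
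$$A_N\tilde\ell(u)\le R+\frac R2-\frac{2RM}N+\frac R2=2R\Big(1-\frac MN\Big).$$
Each of the $N-M$ steps with $\lambda_t=0$ has $a_t=\tau$, so
$$A_N\ge1+2\kappa\Big(1-\frac MN\Big).$$
Hence $\tilde\ell(u)\le R/\kappa$, for every value of $M$. ∎

## D Technical Lemmas for the Main Proofs

**Lemma D.1.** *Let $F$ be the model gradient from a call at $x$. For all $y\in\mathcal X$ with $\|y-x\|\le\rho$,*
$$\|F(y)-\nabla f(y)\|\le\|g-\nabla f(x)\|+2\sum_{i=2}^q\|S_i-\nabla^if(x)\|\rho^{i-1}+L\rho^{q-1+\nu}.$$

*Proof.* Put $h=y-x$. Taylor's formula gives
$$\nabla f(y)-\sum_{i=1}^q\frac{\nabla^if(x)[h]^{i-1}}{(i-1)!}=\int_0^1\frac{(1-s)^{q-2}}{(q-2)!}\big(\nabla^qf(x+sh)-\nabla^qf(x)\big)[h]^{q-1}\,ds.$$
The right side has norm at most $L\rho^{q-1+\nu}$.

Since $\nabla^2f(x)\succeq0$, we have $\|H^+-H\|=\max\{0,-\lambda_{\min}(H)\}\le\|H-\nabla^2f(x)\|$. Thus $\|H^+-\nabla^2f(x)\|\le2\|H-\nabla^2f(x)\|$. The claim follows by comparing $F(y)$ with the Taylor sum term by term. ∎

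The next lemma is a standard maximal inequality of von Bahr–Esseen type [6]. We include a short proof.

**Lemma D.2.** *Let $\zeta_1,\dots,\zeta_m$ be martingale differences in a Euclidean space, with $\mathbb E\|\zeta_s\|^p\le\sigma^p$ for some $p\in(1,2]$. Then*
$$\mathbb E\max_{j\le m}\Big\|\sum_{s\le j}\zeta_s\Big\|\le4\sigma m^{1/p}.$$

*Proof.* Assume $\sigma>0$ and let $b=\sigma m^{1/p}$. Put $\zeta_s'=\zeta_s\mathbf 1\{\|\zeta_s\|\le b\}$ and $\zeta_s''=\zeta_s-\zeta_s'$. Writing $\mathbb E_{s-1}$ for expectation given the past,
$$\zeta_s=(\zeta_s'-\mathbb E_{s-1}\zeta_s')+(\zeta_s''-\mathbb E_{s-1}\zeta_s'').$$
By Doob's $L^2$ inequality, the first parts contribute at most
$$2\Big(\sum_s\mathbb E\|\zeta_s'\|^2\Big)^{1/2}\le2(m\sigma^pb^{2-p})^{1/2}=2b.$$
By the triangle inequality, the second parts contribute at most $2\sum_s\mathbb E\|\zeta_s''\|\le2m\sigma^pb^{1-p}=2b$. ∎

We also need to bound noise in terms of the distances actually observed. The summation by parts below follows [11].

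**Lemma D.3.** *Let $\xi_1,\dots,\xi_m$ be martingale differences with $\mathbb E\|\xi_s\|^p\le\sigma_g^p$. Let $c_s\in[0,c]$ and $w_s\in\mathcal X$ be predictable, where $c$ is a constant. There is a random variable $Z\ge0$ with $\mathbb EZ\le12c\sigma_gm^{1/p}$ such that, simultaneously for all $u$,*
$$\Big|\sum_{s=1}^mc_s\langle\xi_s,w_s-u\rangle\Big|\le Z\max\Big\{\|u-x_0\|,\ \max_{s\le m}\|w_s-x_0\|\Big\}.$$

*Proof.* Let $b_s=\max_{i\le s}\|w_i-x_0\|$ and
$$Y_j=\sum_{s\le j}c_s\Big\langle\xi_s,\frac{w_s-x_0}{b_s}\Big\rangle,$$
where a term with $b_s=0$ is zero. Then $(Y_j)$ is a martingale whose increments are at most $c\|\xi_s\|$ in absolute value. Since $b_s$ is nondecreasing,
$$\Big|\sum_sc_s\langle\xi_s,w_s-x_0\rangle\Big|=\Big|b_mY_m-\sum_{s<m}(b_{s+1}-b_s)Y_s\Big|\le2b_m\max_j|Y_j|.$$
Take $Z=2\max_j|Y_j|+\|\sum_sc_s\xi_s\|$, and apply Lemma D.2 to both terms. ∎

## E Pathwise Contraction (Proposition 3.3)

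*Proof.* **Noise in the audit.** Epoch $j$ appends at most $N_j$ triples, so
$$|\mathcal B_k|\le1+\sum_{j<k}N_j\le N_k.$$
Audit $k$ therefore makes at most $2N_k$ calls. Their locations and weights are fixed before the audit begins, and each weight is at most $1/N_k$. Pad the sum to $2N_k$ terms using zero weights, zero noise and the point $x_0$. Lemma D.3 gives $Z_k$ with $\mathbb EZ_k\le24\sigma_gN_k^{1/p-1}$ and
$$|\hat\ell_k(u)-\ell_{\mathcal B_k}(u)|\le Z_k\max\{\|u-x_0\|,d_k\}\quad\text{for all }u.\tag{9}$$
Apply (3) and (9) at a minimizer of $f$. Since $\hat\ell_k\le R_k$ on $\mathcal X$ and $d_k\le D$, this proves (5).

**Noise in the inner loop.** The quantities $a_t,w_t,y_t$ are determined before $g_t$ is drawn, and $a_t\le2\kappa/N_k$. Lemma D.3 gives $Z_k'$ with $\mathbb EZ_k'\le24\kappa\sigma_gN_k^{1/p-1}$ and
$$\Big|\sum_ta_t\langle g_t-\nabla f(y_t),w_t-u\rangle\Big|\le Z_k'\max\{\|u-x_0\|,d_{k+1}\}\quad\text{for all }u.\tag{10}$$
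Whether the loop is skipped is decided before it begins. In that case we take all terms, and $Z_k'$, to be zero.

**Progress of the estimated gap.** Let $\ell_k'=\tilde\ell_k$ if the candidate is accepted in Step 5, and $\ell_k'=\hat\ell_k$ in every other case. Put $R_k'=\max_{\mathcal X}\ell_k'$. We claim that
$$R_k'\le d_{k+1}\big(G_k/\kappa+\kappa V_k\big).\tag{11}$$
If $R_k\le0$, then $R_k'=R_k$ and (11) is clear. Otherwise $R_k'=\min\{R_k,\tilde R_k\}$ and $R_k=d_kG_k$. Recall that $d_{k+1}\ge d_k$, and consider three cases.

- If $\kappa d_kV_k>R_k$, then $R_k'\le R_k\le d_{k+1}\kappa V_k$.
- If $\|v_k-x_0\|>\kappa d_k$, then $d_{k+1}>\kappa d_k$. Hence $R_k'\le d_kG_k\le d_{k+1}G_k/\kappa$.
- If neither holds, Proposition 3.2 applies with $u=v_k$. Hence $R_k'\le\tilde R_k\le R_k/\kappa\le d_{k+1}G_k/\kappa$.

This proves (11).

**Passing to the next audit.** Take $u=u_{k+1}$, so that $\|u-x_0\|\le d_{k+1}$. This random choice is allowed because (9) and (10) hold for all $u$ at once. If the candidate was accepted, then
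$$\ell_k'(u)-\ell_{\mathcal B_{k+1}}(u)=\frac1{A_{N_k}}\Big(\hat\ell_k(u)-\ell_{\mathcal B_k}(u)+\sum_ta_t\langle g_t-\nabla f(y_t),w_t-u\rangle\Big),$$
with $A_{N_k}\ge1$. Otherwise this difference equals $\hat\ell_k(u)-\ell_{\mathcal B_k}(u)$. In both cases its absolute value is at most $d_{k+1}(Z_k+Z_k')$. Using (9) for epoch $k+1$, we get
$$R_{k+1}=\hat\ell_{k+1}(u)\le\ell_{\mathcal B_{k+1}}(u)+d_{k+1}Z_{k+1}\le R_k'+d_{k+1}(Z_k+Z_k'+Z_{k+1}).$$
If $R_{k+1}\le0$, then (6) is trivial. Otherwise $d_{k+1}>0$, and (6) follows by inserting (11) and dividing by $d_{k+1}$. ∎

## F Convergence of Audited Extra-Newton (Theorems 3.1 and 3.2)

*Proof.* **Model errors.** Write $N=N_k$. In epoch $k$,
$$\|y_t-\tilde x_t\|=\tau\|w_t-z_t\|\le\tau r\le\rho:=4\kappa^2DN^{-3/2}.$$
The bound $\rho$ is deterministic.

Let $\xi_1,\dots,\xi_N$ be the gradient errors at the points $\tilde x_t$, or those at the points $y_t$. Set all errors to zero if the loop is skipped. Since $1<p\le2$,
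$$\mathbb E\Big(\sum_t\|\xi_t\|^2\Big)^{1/2}\le\mathbb E\Big(\sum_t\|\xi_t\|^p\Big)^{1/p}\le\sigma_gN^{1/p}.$$
By Jensen's inequality, the corresponding quantity for the errors of $S_i$ is at most $\sigma_i\sqrt N$. Lemma D.1, the triangle inequality in $\mathbb R^N$ and (7) now give
$$\mathbb EV_k\le\frac{2\kappa}N\Big(2\sigma_gN^{1/p}+2\sqrt N\,\omega(\rho)\Big)\le4\kappa(4\kappa^2)^q\,\varepsilon(N_k).$$
Taking expectations in (6), we obtain
$$\mathbb EG_{k+1}\le\frac{\mathbb EG_k}\kappa+c_1\varepsilon(N_k),\qquad c_1=(4\kappa^2)^{q+1}+24\kappa+48.\tag{12}$$

**Initialization.** Let $F_0=\nabla P_0$, and let $\hat g$ be the mean gradient at $w_0$ in audit $0$. Stationarity of $w_0$ gives $\langle F_0(w_0),w_0-u_0\rangle\le0$. Hence
$$R_0=\langle\hat g,w_0-u_0\rangle\le\langle\hat g-F_0(w_0),w_0-u_0\rangle\le2d_0\|\hat g-F_0(w_0)\|.$$
We have $\mathbb E\|\hat g-\nabla f(w_0)\|\le\sigma_g$. By Lemma D.1 with $\rho=D$, and then (7),
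$$\mathbb EG_0\le2\big(2\sigma_g+2\omega(D)\big)=4\varepsilon(1)\le4(2\kappa)^\beta\varepsilon(N_0).$$

**Induction.** Let $c_2=\max\{4(2\kappa)^\beta,\ 2^{\beta+2}c_1\}$. We show that
$$\mathbb EG_k\le c_2\varepsilon(N_k)\quad\text{for all }k.\tag{13}$$
The case $k=0$ was just proved. Note that $2^\beta/\kappa=2^{(1-q)/2}<3/4$, and that $\varepsilon(N_k)\le2^\beta\varepsilon(N_{k+1})$ by (7). If (13) holds for $k$, then (12) gives
$$\mathbb EG_{k+1}\le\Big(\tfrac34c_2+2^\beta c_1\Big)\varepsilon(N_{k+1})\le c_2\varepsilon(N_{k+1}).$$

Since $\max\{R_k,0\}=d_kG_k\le DG_k$, inequalities (5) and (13) imply
$$\mathbb E\max\{R_k,0\}\le c_2D\varepsilon(N_k),\qquad\mathbb Ef(\bar x(\mathcal B_k))-f^*\le(c_2+24)D\varepsilon(N_k).\tag{14}$$

**Oracle calls.** Epoch $j$ makes at most $2N_j$ calls in its audit and $2N_j$ in its inner loop. The total through the end of audit $k$ is at most
$$1+4\sum_{j<k}N_j+2N_k\le6N_k.$$
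The point $\bar x(\mathcal B_0)=w_0$ needs only one call. Thus $\hat x_T$ is available within $T$ calls on every sample path.

The index $k(T)$ is deterministic and satisfies $N_{k(T)}>T/12$. Therefore $\varepsilon(N_{k(T)})\le12^\beta\varepsilon(T)$. Substituting in (14) proves Theorem 3.2 with $C_q=12^\beta(c_2+24)$. Taking $q=p=2$ and $\nu=1$ proves Theorem 3.1. ∎
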